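\documentclass[12pt,oneside]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\allowdisplaybreaks

\begin{document}
\title[The exact rate for approximating copulas]
{On the exact rate for approximating copulas by finite normal mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Copulas of finite normal mixtures can approximate any copula density. We find how many components this takes. In every dimension $M\ge3$ and for every $s>0$, the worst-case error of the best approximation with $R$ components, over $s$-H\"older copula densities bounded away from zero, has exact order $(R\log R)^{-s/M}$. This holds in $L_1$, in $L_2$ and for the square root of the Kullback--Leibler divergence. The rate is strictly faster than $R^{-s/M}$, which no linear family of dimension $R$ can beat. The gain comes from very elongated components together with a random change of the margins. For $M=2$ we obtain the rate up to a logarithmic factor.
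\end{abstract}
\maketitle

\section{Introduction}

This paper determines how fast the copula of a finite normal mixture can approach a smooth copula density. \citet[Theorems 3 and 4]{KK} show that every copula density is an $L_1$ limit of transformed normal mixtures, and also of the copulas of those mixtures. Their result does not bound the number of components. Such a bound is needed to judge whether these models are more parsimonious than their competitors.

We therefore fix the number of components $R$, leave the weights, means and covariance matrices free, and ask for the smallest error that can be guaranteed. Our main result is that, for positive copula densities of smoothness $s$ in dimension $M\ge3$, this error is of exact order
\[
(R\log R)^{-s/M}.
\]
Thus precision $\varepsilon$ requires of order $\varepsilon^{-M/s}/\log(1/\varepsilon)$ components. This is fewer than the $\varepsilon^{-M/s}$ that a count of parameters suggests. The approximations have exactly uniform margins.

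The closest earlier work is as follows. Normal mixture copulas are used by \citet{Tewari} and, recently, by \citet{Kloet}. We know of no earlier approximation rate for them. For densities on $\R^M$, with no constraint on the margins, \citet{Nguyen} studies which targets normal mixtures can approach in Kullback--Leibler divergence. Under smoothness and tail conditions, the constructions of \citet{KRV} for $M=1$ and of \citet{STG} for general $M$ give errors of order $R^{-s/M}$ multiplied by a positive power of $\log R$. Linear families, such as the Bernstein copulas of \citet{SS}, cannot improve on $R^{-s/M}$. Lower bounds of the form $(R\log R)^{-s/M}$ are familiar in nonlinear approximation; see \citet{Warren} and \citet{MM}, whose counting method we follow. Logarithmic gains of this kind are attained by multilayer networks \citep{SYZ}, which can compose functions. A mixture can only add them, with positive weights.

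Our main contribution is the upper bound, which combines several known devices. That each term drawn from a very large dictionary can carry logarithmically many bits is the principle of sparse regression codes \citep{VJT}. Our dictionary consists of needle-shaped normal densities, and we represent a function by needles through the inversion formula for the X-ray transform \citep{Natterer}. We make the weights positive and reduce their total by a Riesz product with a dominant linear term, in the spirit of \citet{Halasz}. We then sample the needles by Maurey's method \citep{Pisier}. The Riesz product needs a random target, whereas the copula is fixed. We supply the randomness by perturbing the margins, which leaves the copula unchanged.

Section~\ref{S:upper} states the approximation results, first for random fields and then for copulas. Section~\ref{S:lower} gives the lower bounds and the exact rate. Section~\ref{S:concl} concludes. The proofs are in Appendix~\ref{S:proofs}.

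\section{Approximation properties of mixtures with elongated components}\label{S:upper}

Let $\phi_\Sigma$ be the centered normal density on $\R^M$ with covariance matrix $\Sigma$, and put $\gamma_v=\phi_{vI_M}$. Fourier transforms are normalized so that $\wh\gamma_v(\xi)=e^{-v|\xi|^2/2}$. A \emph{normal sum} $N$ is a finite combination of nondegenerate normal densities with nonnegative coefficients, and $\#N$ is its number of terms. The seminorm
\[
\|u\|_{[b]}^2=(2\pi)^{-M}\int_{\min_i|\xi_i|\ge b}|\wh u(\xi)|^2\,d\xi\ \le\ \|u\|_2^2
\]
measures the part of $u$ that oscillates in every coordinate. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $M$ and on the fixed parameters $s,A,t,r$ introduced below.

\subsection{Approximation of random fields}

Call a bounded, jointly measurable random field $G$ on $\R^M$ \emph{$\ell$-scrambled} if it has the following two properties.
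\begin{enumerate}
\item[(S1)] The restrictions of $G$ to finitely many sets are independent whenever, on every coordinate axis, the projections of these sets are pairwise more than $\ell$ apart.
\item[(S2)] For $n\ge0$, $E[G(x^0)G(x^1)\cdots G(x^n)]=0$ whenever there is a coordinate $i$ such that $|x^0_i-x^j_i|>\ell$ for all $1\le j\le n$.
\end{enumerate}
Both properties survive multiplication by a bounded nonrandom function. Convolution with an integrable kernel supported in $\{|x|\le\ell'\}$ replaces $\ell$ by $\ell+2\ell'$.

Call $G$ \emph{$(\ell,k)$-admissible} if it is $\ell$-scrambled, vanishes outside $[-k,k]^M$, and satisfies $|G|\le\ell$ and $E\|G\|_2^2\le k^M$. The function $\gamma_4*G$ then has about $k^M$ degrees of freedom. The next result removes most of it with only about $k^M/\log\ell$ components, and leaves a remainder of the same kind.

\begin{proposition}\label{P:step}
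Let $M\ge3$. There is an integer $C=C(M)$ with the following property. Let $\ell\ge C$ be an integer, let $k\ge\ell^C$ and $1/\ell\le\delta\le1$, and let $G$ be $(\ell,k)$-admissible. Then, on an extension of the probability space, there are a random normal sum $N$ and an $(\ell^C,3k)$-admissible field $G'$ such that
\[
E\|\gamma_4*G-N-\delta\gamma_1*G'\|_{[1/\ell]}^2\lesssim\frac{k^M}{\ell^2},
\qquad E\,\#N\lesssim\frac{k^M}{\delta^2\log\ell}.
\]
Moreover $N\le\ell^C$, and the components of $N$ have means in $[-2k,2k]^M$ and covariance matrices between $I_M$ and $\ell^CI_M$.
\end{proposition}

Iteration makes the dependence on $\delta$ as weak as we please.

\begin{theorem}\label{T:field}
Let $M\ge3$ and let $t$ be a positive integer. There is an integer $C=C(M,t)$ such that, for $\ell,k,\delta,G$ as in Proposition~\ref{P:step}, there is a random normal sum $N$ with
\[
E\|\gamma_4*G-N\|_{[1/\ell]}^2\lesssim\delta^2k^M,
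\qquad E\,\#N\lesssim\frac{\delta^{-2/t}k^M}{\log\ell}.
\]
Moreover $N\le\ell^C$, and the components of $N$ have means in $[-Ck,Ck]^M$ and covariance matrices between $4^{-t}I_M$ and $\ell^CI_M$.

If $M=2$ and $|G|\le1$, the same bounds hold for every realization of $G$, without the factor $1/\log\ell$.
\end{theorem}

\subsection{Approximation of copula densities}

Fix $s>0$ and $A>1$, and let $s_0$ be the largest integer strictly below $s$. Let $\mathcal C(s,A)$ be the set of copula densities $c\ge1/A$ on $[0,1]^M$ whose derivatives of orders $0,\dots,s_0$ are bounded by $A$, and whose derivatives of order $s_0$ are H\"older with exponent $s-s_0$ and constant $A$.

Let $\mathcal G_R$ be the set of copula densities of the mixtures $\sum_{j=1}^R\pi_j\phi_{\Sigma_j}(\cdot-\mu_j)$, where $(\pi_j)$ is a probability vector and the $\Sigma_j$ are positive definite.

\begin{theorem}\label{T:upper}
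For every $c\in\mathcal C(s,A)$ and $R\ge2$ there is a $\wt c\in\mathcal G_R$ such that $\wt c\asymp1$ on $(0,1)^M$ and
\[
\|c-\wt c\|_2\lesssim
\begin{cases}(R\log R)^{-s/M},&M\ge3,\\ R^{-s/2},&M=2.\end{cases}
\]
\end{theorem}

\begin{note}
Convolving a copula density modulo one with a smooth positive probability kernel gives a smooth positive copula density. Hence the union of the classes $\mathcal C(s,A)$ over $A$ is $L_1$-dense among all copula densities, and Theorem~\ref{T:upper} also implies that normal mixture copulas are $L_1$-dense.
\end{note}

\section{Limits of approximation}\label{S:lower}

\subsection{Normal mixture copulas}

Each component can usefully carry only $O(\log R)$ bits, even though its parameters are unrestricted.

\begin{theorem}\label{T:lower}
Let $M\ge2$ and $R\ge2$. There is a $c\in\mathcal C(s,A)$ such that $\|c-\wt c\|_1\gtrsim(R\log R)^{-s/M}$ for all $\wt c\in\mathcal G_R$.
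\end{theorem}

Write $\mathrm{KL}(c,\wt c)=\int c\log(c/\wt c)$. Together, the last two theorems give our main result.

\begin{corollary}\label{C:main}
Let $M\ge3$, $s>0$ and $A>1$. Let $d(c,\wt c)$ be any of $\|c-\wt c\|_1$, $\|c-\wt c\|_2$ and $\mathrm{KL}(c,\wt c)^{1/2}$. Then, for all $R\ge2$,
\[
\sup_{c\in\mathcal C(s,A)}\ \inf_{\wt c\in\mathcal G_R}d(c,\wt c)\asymp(R\log R)^{-s/M}.
\]
\end{corollary}

\begin{note}
\citet{KK} also use the density of $(H_1(X_1),\dots,H_M(X_M))$, where $X$ follows a normal mixture and the $H_i$ are distribution functions with positive densities. The proof of Theorem~\ref{T:lower} covers all these densities, even when the $H_i$ depend on the target. The $L_1$ rate is therefore the same for this larger family.
\end{note}

\subsection{Linear families}

Bernstein copulas of a given degree, and checkerboard or spline copulas on a given grid, lie in a fixed linear space. For $M\ge3$, the next proposition shows that they need more parameters than normal mixture copulas, by an unbounded factor.

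\begin{proposition}\label{P:linear}
For every linear subspace $V\subset L_1([0,1]^M)$ of dimension $R\ge1$ there is a $c\in\mathcal C(s,A)$ with $\inf_{v\in V}\|c-v\|_1\gtrsim R^{-s/M}$.
\end{proposition}

\section{Conclusion}\label{S:concl}

We have found the exact order of approximation of smooth positive copula densities by normal mixture copulas in every dimension $M\ge3$. The construction uses both unrestricted covariance matrices and the freedom to choose the margins. We do not claim the same rate for spherical components or for prescribed margins. The result concerns the number of components, and does not by itself give a faster rate of estimation.

For $M=2$ we have only placed the error between $(R\log R)^{-s/2}$ and $R^{-s/2}$. Two random lines in the plane are too often nearly parallel for the estimate \eqref{E:high} below, and the exact order remains open.

\appendix
\section{Proofs}\label{S:proofs}

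Fix a smooth function $\chi:\R^M\to[0,1]$ that equals one on $[-3/2,3/2]^M$ and vanishes outside $[-2,2]^M$. Put $\chi_k=\chi(\cdot/k)$. We first record a standard moment-matching argument; compare \citet{GV}.

\begin{lemma}\label{L:mm}
Let $\Sigma$ be diagonal, and let $\Omega$ be a closed axis-parallel box whose $i$th side has length at least $\Sigma_{ii}^{1/2}$. Let $0\le g\lesssim1$ vanish outside $\Omega$. For every integer $r\ge1$ and $0<\eta\le1$ there is a normal sum $N$, with means in $\Omega$ and common covariance matrix $\Sigma$, such that
\[
\#N\lesssim\frac{|\Omega|}{\eta^M\sqrt{\det\Sigma}},\qquad
\|\phi_\Sigma*g-N\|_\infty\lesssim\eta^r,\qquad
\|\phi_\Sigma*g-N\|_1\lesssim\eta^r|\Omega|.
\]
\end{lemma}

\begin{proof}[\textbf{Lemma~\ref{L:mm}}]
Rescale so that $\Sigma=I_M$, and cut $\Omega$ into boxes $\Delta$ with sides in $[\eta/2,\eta]$ and centers $y_\Delta$. By Carath\'eodory's theorem, the measure $g\,dy$ on $\Delta$ has the same moments of degree below $r$ as a positive measure with $O(1)$ atoms in the closure of $\Delta$. By Taylor's formula, this replacement changes $(\gamma_1*g)(x)$ by $O(\eta^r|\Delta|e^{-|x-y_\Delta|^2/4})$. Now sum over $\Delta$.
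\end{proof}

\begin{proof}[\textbf{Proposition~\ref{P:step}}]
We take $C$ large, so $\ell$ is large and $k$ exceeds every power of $\ell$ that appears below. Put
\[
h=\ell^4,\qquad L=\ell^{30M},\qquad\beta=\sqrt{\log\ell}.
\]
Let $\theta$ be uniform on the unit sphere, and write $E_\theta$ for the average over $\theta$. Call $\theta$ \emph{good} if $\min_i|\theta_i|\ge4\ell^{-2}$. Let $\nu_\theta$ be the centered normal law with the rank-one covariance matrix $L^2\theta\theta^\top$. For a function $u(y,\theta)$ define
\[
\T u=E_\theta\big[\one\{\theta\text{ good}\}\,\nu_\theta*u(\cdot,\theta)\big].
\]
Then $\|\T u\|_2^2\le E_\theta\|u(\cdot,\theta)\|_2^2$. If $u\ge0$, then $\gamma_2*\T u$ is a continuous mixture of needle-shaped normal densities.

\step{Step 1. A representation with signed weights.}
Since $M\ge3$, the density $p$ of $\theta_1$ is bounded and satisfies $|p(v)-p(0)|\lesssim v^2$ on $\R$. Put $\Psi(v)=2e^{-v^2/2}\sin(v)/v$ and $a_M=p(0)\int\Psi>0$. A change of variable gives
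\begin{equation}\label{E:xray}
L\,E_\theta\Psi(L\theta\cdot\xi)=|\xi|^{-1}\big(a_M+O((L|\xi|)^{-2})\big).
\end{equation}
Suppose that $\min_i|\xi_i|\ge1/\ell$. Write $\theta=X/|X|$ with $X$ standard normal. The event $|X|\le1$ is independent of $\theta$, so
\[
\Pr(|\theta_i|\le v,\ |\theta\cdot\xi|\le v')
\lesssim\Pr(|X_i|\le v,\ |X\cdot\xi|\le v')\lesssim vv'\ell.
\]
Hence the directions that are not good contribute $O(1/\ell)$ to the left side of \eqref{E:xray}.

The function with Fourier transform $|\xi|e^{-|\xi|^2}/a_M$ is a multiple of the half-Laplacian of $\gamma_2$. It and its gradient are $O((1+|x|)^{-M-1})$. Cutting it off smoothly gives a kernel $\kappa$, supported in $\{|x|\le\ell^2\}$, with
\begin{equation}\label{E:kappa}
\|\kappa\|_1+\|\nabla\kappa\|_1\lesssim1,\qquad
\wh\kappa(\xi)=|\xi|e^{-|\xi|^2}/a_M+O(\ell^{-2}).
\end{equation}
The field $S=\kappa*G$ is $3\ell^2$-scrambled, and $|S|+|\nabla S|\lesssim\ell$. For integers $-L/h\le j<L/h$ set
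\[
Z_j(y,\theta)=\int_{jh}^{(j+1)h}S(y+v\theta)\,dv,\qquad Z=\sum_jZ_j.
\]
Then $|Z_j|\lesssim\ell^5$, and $Z_j=0$ unless $\chi_k(y)=1$. The Fourier transform of $\gamma_2*\T Z$ is
\[
e^{-|\xi|^2}\,\wh\kappa(\xi)\,
L\,E_\theta[\one\{\theta\text{ good}\}\Psi(L\theta\cdot\xi)]\,\wh G(\xi).
\]
When $\min_i|\xi_i|\ge1/\ell$, the factor multiplying $\wh G$ is $e^{-2|\xi|^2}+O(1/\ell)$. Therefore
\begin{equation}\label{E:lin}
E\|\gamma_4*G-\gamma_2*\T Z\|_{[1/\ell]}^2\lesssim k^M/\ell^2.
\end{equation}

\step{Step 2. Positive weights with a small total.}
Let $V_\theta(y)=EZ_0(y,\theta)^2$. Because $p$ is bounded,
\[
E_\theta\Big|\int_0^he^{iv\theta\cdot\xi}\,dv\Big|^2\lesssim\min(h^2,h/|\xi|).
\]
Plancherel's identity and \eqref{E:kappa} give $E_\theta\int V_\theta\lesssim(h+h^2\ell^{-4})k^M\lesssim hk^M$. The bounds on $S$ and $\nabla S$ give $|V_\theta-V_{\theta'}|\lesssim\ell^{14}|\theta-\theta'|$.

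Divide the sphere into $O(\ell^{10M})$ cells of diameter at most $\ell^{-10}$. Let $\overline V_\theta$ be the supremum of $V_{\theta'}$ over the cell containing $\theta$. It vanishes outside $[-2k,2k]^M$ and exceeds $V_\theta$ by $O(h)$. Thus $E_\theta\int\overline V_\theta\lesssim hk^M$, and also $\overline V_\theta\lesssim\ell^{10}$. Define the nonrandom functions
\[
\sigma^2(y,\theta)=\sum_j\overline V_\theta(y+jh\theta),\qquad
m(y,\theta)=\frac{L\chi_k(y)+\sigma^2(y,\theta)}{\beta\sqrt L}.
\]
They vanish for $y\notin[-2k,2k]^M$, and
\begin{equation}\label{E:mass}
m\le L,\qquad E_\theta\int m\,dy\lesssim k^M\sqrt L/\beta.
\end{equation}
Where $\chi_k=1$ we have $m\ge\sqrt L/\beta\ge|Z_j|$ and $m\ge2\sigma/\beta$. Elsewhere we interpret $Z_j/m$ as zero. In both cases
\begin{equation}\label{E:var}
\sum_jE(Z_j/m)^2\le\beta^2/4.
\end{equation}

For good $\theta$ and $e\in\{0,1\}$ put
\[
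W_e=m\prod_{j\equiv e\ (\mathrm{mod}\ 2)}(1+Z_j/m)\ \ge0,\qquad W=W_0+W_1.
\]
Put $W=0$ for the other directions. On a line with good direction, segments of the same parity are at least $4\ell^2$ apart in every coordinate. By (S1) and (S2), the corresponding $Z_j$ are independent and centered. Using \eqref{E:var} and $(1+v)^4\le1+4v+11v^2$ for $|v|\le1$, we get
\begin{equation}\label{E:mom}
EW_e=m,\qquad EW_e^4\le m^4\ell^3.
\end{equation}
Expanding the products gives, for good $\theta$,
\[
W=2m+Z+Y_0+Y_1,\qquad Y_e=m\sum_{|I|\ge2}\ \prod_{j\in I}(Z_j/m),
\]
where $I$ runs over sets of indices of parity $e$. The next two steps show that only $Z$ matters.

\step{Step 3. The term $m$.}
Translation does not change the modulus of a Fourier transform. Hence
\[
|\wh m(\xi,\theta)|\lesssim\sqrt L\Big(|\wh\chi_k(\xi)|
+\sum_{\text{cells}}\big|\wh{\overline V}_{\text{cell}}(\xi)\big|\Big),
\]
and the right side does not depend on $\theta$. Also $\wh\nu_\theta\ge0$ and $E_\theta\wh\nu_\theta(\xi)\lesssim1/(L|\xi|)$. It follows that
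\begin{equation}\label{E:mean}
\|\T m\|_{[1/\ell]}\lesssim\frac{\ell}{L}\,\sqrt L\,\ell^{10M+10}k^{M/2}\le k^{M/2}/\ell.
\end{equation}

\step{Step 4. The terms $Y_e$.}
We claim that for all $y,y'$, and all good $\theta,\theta'$ in the same orthant,
\begin{equation}\label{E:cov}
\big|E[Y_e(y,\theta)Y_e(y',\theta')]\big|
\lesssim\ell^{21}L^{-1}\min(L,|\theta-\theta'|^{-1})^2.
\end{equation}
We may assume that $\chi_k(y)=\chi_k(y')=1$. After reflecting coordinates, we may also assume that $\theta$ and $\theta'$ have positive entries.

Expand both factors, and consider the term indexed by sets $I$ and $I'$. Let $x=y+(\min I)h\theta$ and $x'=y'+(\min I')h\theta'$. Suppose that $x'_i>x_i+2h$ for some $i$. In coordinate $i$, the first segment of $I$ is then more than $3\ell^2$ away from all other segments of $I$ and from all segments of $I'$. By (S2) the term has mean zero. The same argument applies with the two lines exchanged, and with last segments in place of first ones.

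Call an index $j$ \emph{close} if $y+jh\theta$ is within distance $2\sqrt Mh$ of the line $y'+\R\theta'$, and define close indices on the second line in the same way. We have shown that a term has mean zero unless the least and greatest elements of $I$ and $I'$ are all close. On each line the close indices form an interval with at most $n\lesssim\min(L,|\theta-\theta'|^{-1})$ elements. We may therefore restrict both expansions to sets of close indices without changing the expectation in \eqref{E:cov}.

Let $\wt Y$ be one of the restricted sums, and let $v=\sum_{j\text{ close}}E(Z_j/m)^2$. Then $v\lesssim n\ell^{10}/m^2$, and $v\le\beta^2/4$ by \eqref{E:var}. Independence along the line gives
\[
E\wt Y^2\le m^2(e^v-1-v)\le m^2v^2e^v
\lesssim n^2\ell^{20}\,\frac{\beta^2}{L}\,\ell^{1/4}\lesssim\frac{n^2\ell^{21}}{L}.
\]
The Cauchy--Schwarz inequality now proves \eqref{E:cov}.

The sphere has dimension at least two, so $E_\theta E_{\theta'}\min(L,|\theta-\theta'|^{-1})^2\lesssim\log L$. Split $\T Y_e$ into $2^M$ parts according to the orthant of $\theta$, and expand the squared norm of each part. The $\nu_\theta$ are probability measures and $Y_e(\cdot,\theta)$ vanishes outside $[-2k,2k]^M$. Hence \eqref{E:cov} yields
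\begin{equation}\label{E:high}
E\|\T Y_e\|_2^2\lesssim k^M\ell^{21}L^{-1}\log L\lesssim k^M/\ell^2.
\end{equation}

Let $\wt W=\min(W,L^3)$. By \eqref{E:mass} and \eqref{E:mom}, $E(W-\wt W)^2\le L^{-6}EW^4\lesssim\ell^3L^{-2}$. Together with \eqref{E:lin}, \eqref{E:mean} and \eqref{E:high}, this gives
\begin{equation}\label{E:cont}
E\|\gamma_4*G-\gamma_2*\T\wt W\|_{[1/\ell]}^2\lesssim k^M/\ell^2.
\end{equation}

\step{Step 5. Sampling the needles.}
Put $q=a\delta^2\beta\sqrt L$, where $a=a(M)>0$ is small. For large $\ell$ we have $1\le q\le L$. Divide $\R^M$ into cubes $\Delta$ of side $1/L$. Independently for each cube, draw $y_\Delta$ uniformly from $\Delta$ and $\theta_\Delta$ uniformly from the sphere. Keep this pair with probability $|\Delta|\wt W(y_\Delta,\theta_\Delta)/q\le1$. Set
\[
N=q\sum_{\Delta\text{ kept}}(\gamma_2*\nu_{\theta_\Delta})(\cdot-y_\Delta).
\]
This is a normal sum with means in $[-2k,2k]^M$ and covariance matrices $2I_M+L^2\theta_\Delta\theta_\Delta^\top$. It satisfies $N\lesssim qL^{2M}$ and $E[N\mid G]=\gamma_2*\T\wt W$. By \eqref{E:mass} and \eqref{E:mom},
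\[
E\,\#N\lesssim\frac{k^M\sqrt L}{\beta q}=\frac{k^M}{a\delta^2\log\ell}.
\]

Let $u_\theta$ be the restriction of $\gamma_1*\nu_\theta$ to $\{|x|\le L^2\}$, so that $\|u_\theta\|_2^2\lesssim1/L$. Define
\[
X_\Delta=q\,\one\{\Delta\text{ kept}\}\,u_{\theta_\Delta}(\cdot-y_\Delta),\qquad
G'=\delta^{-1}\sum_\Delta\big(E[X_\Delta\mid G]-X_\Delta\big).
\]
Without the restriction to $|x|\le L^2$, we would have $N+\delta\gamma_1*G'=\gamma_2*\T\wt W$. The discarded normal tails, summed over $\Delta$, are $O(e^{-L})$ in $L_\infty$ and $O(e^{-L}k^M)$ in $L_1$. So \eqref{E:cont} gives the stated error bound.

It remains to check that $G'$ is admissible. It vanishes outside $[-3k,3k]^M$, and $|G'|\lesssim\ell qL^{3M}$. Given $G$, its summands are independent and centered. Hence
\[
E\|G'\|_2^2\lesssim\delta^{-2}q^2L^{-1}E\,\#N\lesssim ak^M
\]
with constants free of $a$, and we choose $a$ to make this at most $k^M$. Since $m$ is nonrandom, $G'(x)$ depends only on the values of $G$, and on the auxiliary draws, within distance $2L^2$ of $x$. This gives (S1) with $\ell+4L^2$ in place of $\ell$. Conditioning on $G$ gives (S2) with the same distance.
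\end{proof}

\begin{proof}[\textbf{Theorem~\ref{T:field}}]
Let $M\ge3$, and let $C_0$ be the constant in Proposition~\ref{P:step}. Apply that proposition with $\delta^{1/t}$ in place of $\delta$. The field $G''=G'(\cdot/2)$ is $(2\ell^{C_0},6k)$-admissible, and $(\gamma_1*G')(x)=(\gamma_4*G'')(2x)$. Apply the proposition to $G''$, and continue for $t$ steps in all. This is allowed if $C(M,t)$ is large enough.

Let $N$ be the sum of the $t$ normal sums, returned to the original scale and multiplied by $1,\delta^{1/t},\dots,\delta^{(t-1)/t}$. We have $\|u(2\,\cdot)\|_{[b]}=2^{-M/2}\|u\|_{[b/2]}$, and the parameter $\ell$ at least doubles at each step. So each step contributes $O(k^M/\ell^2)=O(\delta^2k^M)$ to the mean squared error in $\|\cdot\|_{[1/\ell]}$. The last remainder contributes $O(\delta^2k^M)$. The other assertions follow by adding the bounds for the $t$ steps.

For $M=2$, apply Lemma~\ref{L:mm} to $g=G+\chi_k$ with $\Sigma=4I_2$, $r=t$ and $\eta=\delta^{1/t}$. This gives $\#N\lesssim\delta^{-2/t}k^2$, $N\lesssim1$ and $\|\gamma_4*g-N\|_2\lesssim\delta k$. Finally, $\|\chi_k\|_{[1/\ell]}\le\ell\|\nabla\chi_k\|_2\lesssim\ell\le\delta k$.
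\end{proof}

\begin{proof}[\textbf{Theorem~\ref{T:upper}}]
Let $K$ be a large power of two. We obtain error $O(K^{-s})$ with $O(K^M/\log K)$ components if $M\ge3$, and with $O(K^2)$ components if $M=2$. The theorem follows on taking $K$ as large as $R$ permits. For bounded $R$ the independence copula suffices.

Put $t=2\lceil s\rceil+2$ and take $C$ from Theorem~\ref{T:field}. Let $B$ be the largest power of two for which $\ell=B^{\lceil s\rceil+2}$ satisfies $\ell^C\le K^{\min(s,1)/4}$. Then $B\le K^{1/4}$, and $B\asymp K^\epsilon$ for a fixed $\epsilon>0$. Put
\[
b=K/B,\qquad\rho=B^2/K.
\]
Call a quantity \emph{negligible} if it is $O(K^{-r})$ for every $r$. Write $\|u\|_*^2=\int u^2\gamma_1$. Let $\varphi$ and $\Phi$ be the univariate standard normal density and distribution function.

\step{Step 1. Random margins.}
Fix a smooth function $\zeta$, supported in $(-1,1)$ and equal to one on $[-2/3,2/3]$. Let the variables $\tau_{ij}$ be independent, with a fixed $C^\infty$ density $\varpi$ supported in $\{|v|\le1/(4\|\zeta'\|_\infty)\}$. Define
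\[
H_i(v)=v+\rho\sum_{|j|\le2\rho^{-1}\log K}\tau_{ij}\,\zeta(v/\rho-j),\qquad
J_i=\frac{(\varphi\circ H_i)\,H_i'}{\varphi}.
\]
For every realization, $1/2\le H_i'\le3/2$. Since $\rho\log K\to0$, we also have $J_i\asymp1$ and, for $r\ge1$,
\begin{equation}\label{E:warp}
|H_i^{(r)}|\lesssim\rho^{1-r},\qquad|J_i^{(r)}|\lesssim\rho^{-r}.
\end{equation}
Let $H(x)=(H_1(x_1),\dots,H_M(x_M))$ and $J(x)=\prod_iJ_i(x_i)$, and set
\[
f(x)=c(\Phi(x_1),\dots,\Phi(x_M)),\qquad F=(f\circ H)\,J.
\]
Then $F\asymp1$. The function $\gamma_1F$ is a probability density with marginal distribution functions $\Phi\circ H_i$ and copula density $c$.

Let $E_i$ denote the average over the variables $(\tau_{ij})_j$. Consider the top-order term in the decomposition of \citet{Hoeffding},
\[
F^\circ=(1-E_1)\cdots(1-E_M)F.
\]
The value $F^\circ(x)$ involves only the $\tau_{ij}$ with $|x_i/\rho-j|<1$, and $E_iF^\circ=0$ for each $i$. Hence $F^\circ$ is $2\rho$-scrambled.

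The remaining terms are smooth in at least one coordinate, because for every $r$
\begin{equation}\label{E:avg}
|\partial_i^rE_iF(x)|\lesssim\rho^{-r}\qquad\text{if }|x_i|\le\log K.
\end{equation}
To see this, take $i=1$. Near a given $x_1$ there is a $j$ with $\zeta(x_1/\rho-j)\equiv1$. There $H_1=\rho\tau_{1j}+H^*$, where $H^*$ does not involve $\tau_{1j}$. The average of $F$ over $\tau_{1j}$ is
\[
(H^*)'(x_1)\prod_{i>1}J_i(x_i)\int f(v,H_2(x_2),\dots,H_M(x_M))\,
\frac{\varphi(v)}{\varphi(x_1)}\,\varpi\Big(\frac{v-H^*(x_1)}{\rho}\Big)\frac{dv}{\rho}.
\]
Derivatives in $x_1$ do not fall on $f$, and each costs a factor $O(1/\rho)$. Averaging over the other variables proves \eqref{E:avg}.

\step{Step 2. Frequency bands.}
Fix an even real Schwartz function $\omega$ on $\R$ with $\wh\omega=1$ on $[-1,1]$ and $\wh\omega=0$ outside $[-2,2]$. Let $\Pi_{i,k}$ be convolution with $k\omega(k\,\cdot)$ in coordinate $i$, and put
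\[
\Pi_k=\prod_i\Pi_{i,k},\qquad P=\prod_i(1-\Pi_{i,b}).
\]
Then $\|Pu\|_2\lesssim\|u\|_{[b]}$. Also
\[
(\Pi_k-\Pi_{k/2})u=\gamma_{4/k^2}*\psi_k*u,\qquad\psi_k=k^M\psi(k\,\cdot),
\]
where $\wh\psi(\xi)=e^{2|\xi|^2}\big(\prod_i\wh\omega(\xi_i)-\prod_i\wh\omega(2\xi_i)\big)$. The function $\psi$ is Schwartz and all its moments vanish.

The H\"older norm of $f$ is bounded. Its Littlewood--Paley decomposition $f=\sum_\lambda f_\lambda$, over $\lambda=1,2,4,\dots$, therefore satisfies $\|\partial^\alpha f_\lambda\|_\infty\lesssim\lambda^{|\alpha|-s}$. By \eqref{E:warp}, the derivatives of order $r$ of $(f_\lambda\circ H)J$ are $O(\lambda^{-s}\max(\lambda,1/\rho)^r)$. So, for $r>s$,
\[
\|\psi_k*F\|_\infty\lesssim\sum_\lambda\lambda^{-s}
\min\Big\{1,\frac{\max(\lambda,1/\rho)^r}{k^r}\Big\}\lesssim k^{-s}+(k\rho)^{-r}.
\]
If $k\ge b$, then $k\rho\gtrsim k^\epsilon$. Taking $r$ large, we obtain for every realization
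\begin{equation}\label{E:band}
\|\psi_k*F\|_\infty+\|\psi_k*F^\circ\|_\infty\lesssim k^{-s}\quad(k\ge b),
\qquad\|F-\Pi_KF\|_\infty\lesssim K^{-s}.
\end{equation}

\step{Step 3. The part that oscillates in every coordinate.}
Let $k$ run over $2b,4b,\dots,K$, and let $z$ run over the points of $\mathbb Z^M$ with $|z|_\infty\le\log K$. Put
\[
G_k=(\psi_k\one\{|\cdot|\le\rho\})*F^\circ,\qquad G_{k,z}=G_k\one_{z+[0,1)^M}.
\]
Since $k\rho\ge B$, the difference $G_k-\psi_k*F^\circ$ is uniformly negligible. The field $G_k$ is $4\rho$-scrambled, and $4\rho k\le4B^2\le\ell$. By \eqref{E:band}, a small fixed multiple of $k^sG_{k,z}(z+\cdot/k)$ is $(\ell,k)$-admissible and bounded by one.

Apply Theorem~\ref{T:field} to this field with
\[
\delta_{k,z}=(k/K)^{s+1}(1+|z|)^{Mt}\ \ge1/\ell,
\]
and undo the scaling to get a normal sum $N_{k,z}$. If $\delta_{k,z}>1$, take $N_{k,z}=0$ instead. Because $b/k\ge1/\ell$, in both cases the function $e_{k,z}=P(\gamma_{4/k^2}*G_{k,z}-N_{k,z})$ satisfies
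\begin{equation}\label{E:piece}
E\|e_{k,z}\|_2\lesssim k^{-s}\delta_{k,z}=K^{-s}\,\frac kK\,(1+|z|)^{Mt}.
\end{equation}
Let $N=\sum_{k,z}N_{k,z}$. Since $2(s+1)/t\le1$,
\begin{equation}\label{E:count}
E\,\#N\lesssim\frac1{\log\ell}\sum_{k,z}k^M\,\frac Kk\,(1+|z|)^{-2M}\lesssim\frac{K^M}{\log K}.
\end{equation}
For $M=2$ the logarithms are absent, and the bounds in this step hold without expectations.

Put $D=\Pi_KF-\Pi_bF-N$. Then
\begin{equation}\label{E:split}
PD=\sum_{k,z}e_{k,z}+P(\Pi_K-\Pi_b)(F-F^\circ)+e,
\end{equation}
where $e$ accounts for the truncation of the $\psi_k$ and for the cubes with $|z|_\infty>\log K$. Every convolution kernel here has bounded total variation, of which a negligible amount lies outside the unit ball. So $e$ is bounded, and is negligible on $\{|x|_\infty\le\frac12\log K\}$.

The same is true of the middle term in \eqref{E:split}. Indeed, $F-F^\circ$ is a signed sum of $2^M-1$ bounded functions, each of which obeys the bound \eqref{E:avg} for some $i$. By Taylor's formula, the factor $1-\Pi_{i,b}$ of $P$ reduces such a function to $O((b\rho)^{-r})=O(B^{-r})$ on $\{|x_i|\le\log K-1\}$, for every $r$. Thus the last two terms of \eqref{E:split} are negligible in $\|\cdot\|_*$.

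By the bounds on the normal sum and its components in Theorem~\ref{T:field}, $e_{k,z}$ is negligible outside a ball of fixed radius about $z$. So $\|e_{k,z}\|_*\lesssim e^{-|z|^2/8}\|e_{k,z}\|_2$, up to a negligible term. Summing \eqref{E:piece} gives $E\|PD\|_*\lesssim K^{-s}$. By Markov's inequality we can now fix a realization for which
\begin{equation}\label{E:PD}
\|PD\|_*\lesssim K^{-s}
\end{equation}
and $\#N$ obeys the bound in \eqref{E:count}.

\step{Step 4. The remaining part.}
Put $w=2^{-t-1}/K$. Each covariance matrix $\Sigma$ in $N$ is at least $2w^2I_M$, and hence $\phi_{\Sigma-w^2I_M}\le2^{M/2}\phi_\Sigma$. Together with \eqref{E:band}, this shows that $D=\gamma_{w^2}*D_0$, where
\[
\|D_0\|_\infty+\|N\|_\infty\lesssim\ell^Cb^{-s}(\log K)^{M+1}\longrightarrow0.
\]
The operator $\Pi_{i,b}$ factors into two convolutions in coordinate $i$. One is with the normal density of variance $b^{-2}$. The other is with $b\omega_0(b\,\cdot)$, where $\wh\omega_0(v)=\wh\omega(v)e^{v^2/2}$, so $\omega_0$ is Schwartz with integral one. Consequently
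\[
D-PD=\sum_{i=1}^M\Pi_{i,b}\prod_{j<i}(1-\Pi_{j,b})D=\sum_{i=1}^M\phi_{\Sigma_i}*g_i,
\qquad\|g_i\|_\infty\to0,
\]
where $\Sigma_i$ is $w^2I_M$ with $b^{-2}$ added to its $i$th diagonal entry.

In the same way, $\Pi_bF=\phi_{\Sigma_0}*g_0$ with $\Sigma_0=b^{-2}I_M$. We have $|F(x)-F(x')|\lesssim(|x-x'|/\rho)^{\min(s,1)}$ and $b\rho\to\infty$, so $\|g_0-F\|_\infty\to0$.

Choose a fixed $a>0$ with $F\ge(M+2)a$. Then
\[
U:=\Pi_KF-PD=a+N+\phi_{\Sigma_0}*\big(g_0-(M+1)a\big)+\sum_{i=1}^M\phi_{\Sigma_i}*(g_i+a).
\]
For large $K$ the $M+1$ mixing functions are bounded and nonnegative. Restrict them to $[-\log K,\log K]^M$, which has a negligible effect in $\|\cdot\|_*$. Then apply Lemma~\ref{L:mm} with $\eta=B^{-1/(2M)}$ and $r$ large. The number of components used is
\[
O\big((\log K)^MB^{1/2}K^{M-1}b\big)=o(K^M/\log K).
\]
We obtain a function $U'$, equal to $a$ plus a normal sum, with $U'\asymp1$ and $\|U'-U\|_*\lesssim K^{-s-1}$. By \eqref{E:band} and \eqref{E:PD},
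\begin{equation}\label{E:joint}
\|U'-F\|_*\lesssim K^{-s}.
\end{equation}
A product of two normal densities is a positive multiple of a normal density. So $\gamma_1U'$ is a normal sum with the required number of terms.

\step{Step 5. Passing to the copula.}
Let $T(x)=\gamma_1(x)\one\{x_i\le v\}$, where $v\in(-\infty,\infty]$. Translation by $y$ changes $T$ by $O(|y|)$ in $L_1$, so $\|(\Pi_K-1)T\|_1\lesssim1/K$. Also $\|PT\|_1$ is negligible, because $T$ is a product function with a factor $\varphi(x_j)$ for some $j\ne i$. The operators are symmetric, and $F$ and $D$ are bounded. Hence $|\int(U-F)T|\lesssim1/K$. Combining this with \eqref{E:joint} gives
\begin{equation}\label{E:marg}
\Big|\int(U'-F)T\Big|\lesssim K^{-\max(s,1)}.
\end{equation}
In particular, $\int\gamma_1U'=1+O(K^{-\max(s,1)})$.

Let $X$ have the normal mixture density $\gamma_1U'/\int\gamma_1U'$, and let $\wt c$ be its copula density. Let $q$ be the density of the vector with coordinates $\Phi(H_i(X_i))$, which has the same copula. Denote the marginal densities of $q$ by $q_i$ and its marginal distribution functions by $Q_i$. Under the substitution $u_i=\Phi(H_i(x_i))$,
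\[
c(u)=\frac{F(x)}{J(x)},\qquad q(u)=\frac{U'(x)}{J(x)\int\gamma_1U'},\qquad du=\gamma_1(x)J(x)\,dx.
\]
Thus $q\asymp1$ and $q_i\asymp1$. By \eqref{E:joint} and \eqref{E:marg},
\[
\|q_i-1\|_2\le\|q-c\|_2\lesssim K^{-s},\qquad\sup_v|Q_i(v)-v|\lesssim K^{-\max(s,1)}.
\]
With $Q(u)=(Q_1(u_1),\dots,Q_M(u_M))$ we have $\wt c\circ Q=q/\prod_iq_i\asymp1$. Changing variables,
\[
\|\wt c-c\|_2\lesssim\Big\|\frac q{\prod_iq_i}-c\circ Q\Big\|_2
\lesssim\|q-c\|_2+\sum_i\|q_i-1\|_2+\|c-c\circ Q\|_\infty\lesssim K^{-s},
\]
because $c$ is H\"older with exponent $\min(s,1)$.
\end{proof}

\begin{proof}[\textbf{Theorem~\ref{T:lower}}]
The classes $\mathcal G_R$ increase with $R$, so we may assume that $R$ is large. Let $K=\lceil(\Lambda R\log R)^{1/M}\rceil$, where the constant $\Lambda$ is chosen below. For large $R$ we have $K\le R$.

Take a smooth function $\psi_0$, compactly supported in $(0,1)$, with $\int\psi_0=0$ and $\int_0^{1/2}\psi_0>0$. For $\omega\in[-1,1]^{K^M}$ define
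\begin{equation}\label{E:bumps}
c_\omega(u)=1+aK^{-s}\sum_{z\in\{0,\dots,K-1\}^M}\omega_z\prod_i\psi_0(Ku_i-z_i).
\end{equation}
For a small fixed $a>0$, all these functions belong to $\mathcal C(s,A)$.

Divide $[0,1]^M$ into cubes $\Delta$ of side $1/(2K)$. Put $d_K(c,c')=\sum_\Delta|\int_\Delta(c-c')|\le\|c-c'\|_1$. By Hoeffding's inequality and greedy selection, there are at least $e^{K^M/8}$ sign vectors that differ pairwise in at least $K^M/4$ places. The corresponding densities are pairwise at $d_K$-distance at least $a'K^{-s}$, for a fixed $a'>0$.

We next count the members of $\mathcal G_R$ at precision $\eta=K^{-s-1}$. Write the $j$th component as the law of $\mu_j+L_jX$, with $X$ standard normal. Let $x_{il}$, for $1\le l<2K$, be the quantile of order $l/(2K)$ of the $i$th margin of the mixture. These numbers cut $\R^M$ into boxes, whose probabilities under the mixture are the integrals $\int_\Delta\wt c$.

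Intersections of $2M$ half-spaces form a Vapnik--Chervonenkis class. So there are points $y_1,\dots,y_n$, with $n\le K^{O(1)}$, whose empirical law is within $\eta(2K)^{-M}$ of the law of $X$ on each such set \citep[Chapters 3 and 4]{DL}. For a given mixture, record the integers $\lfloor R\pi_j/\eta\rfloor$, and record which of the inequalities
\[
(\mu_j+L_jy_m)_i-x_{il}\le0
\]
hold. These are at most $2KMRn$ homogeneous linear inequalities in the entries of the $\mu_j$, the $L_j$ and the $x_{il}$. There are $p\le R(M+M^2)+2KM$ such variables, so by Sauer's lemma at most $(2KMRn+1)^p$ patterns occur. Since $K\le R$, the number of records is at most $e^{C_1R\log R}$, where $C_1$ does not depend on $\Lambda$.

If two mixtures have the same record, each point $\mu_j+L_jy_m$ falls in corresponding boxes for the two mixtures. Their copula densities are then within $3\eta$ in $d_K$.

Take $\Lambda>8C_1$. Suppose that each of the separated densities is within $\varepsilon$ of a member of $\mathcal G_R$ in $L_1$. Two of these members share a record, and so $a'K^{-s}\le2\varepsilon+3\eta$. This gives $\varepsilon\gtrsim K^{-s}$.

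The $x_{il}$ were treated as free variables. The argument therefore applies to arbitrary increasing transformations of the coordinates.
\end{proof}

\begin{proof}[\textbf{Corollary~\ref{C:main}}]
Combine Theorems~\ref{T:upper} and~\ref{T:lower} with $\|\cdot\|_1\le\|\cdot\|_2$ and
\[
\tfrac12\|c-\wt c\|_1^2\le\mathrm{KL}(c,\wt c)\le\int\frac{(c-\wt c)^2}{\wt c}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proposition~\ref{P:linear}}]
Add the constant functions to $V$, and let $K$ be the least integer with $n:=K^M\ge2(R+1)$. Send a function to its $n$ integrals over the cubes $(z+[0,1/2]^M)/K$. This map is a contraction from $L_1$ to $\ell_1^n$. It takes the functions $c_\omega-1$ from \eqref{E:bumps} onto a centered cube with side of order $K^{-s-M}$. Every subspace of dimension at most $R+1$ is at $\ell_1$-distance at least $n-R-1\ge n/2$ from some point of $[-1,1]^n$ \citep[Chapter VI]{Pinkus}. Hence some $c_\omega$ is at distance $\gtrsim K^{-s}\asymp R^{-s/M}$ from $V$.
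\end{proof}

\end{document}
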